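# Local Maxima and the Cost of Globally Maximizing a Generalized Concave Multiplicative Function over a Box

Claude

*Autonomous unpublished manuscript*

**Abstract** Benson showed that a concave function plus $p$ products of positive concave functions can be globally maximized by a search over $p$ auxiliary variables, although the products have $2p$ factors. This article determines the limits of that reduction for affine data on the $n$-dimensional unit box, with $p$ fixed. The largest possible number of strict local maximizers is $\Theta(n^{2p})$, both for the objective and for Benson's function of $p$ variables. The problem can be solved exactly in $O(n^{2p}\log n)$ arithmetic operations. Under the Strong Exponential Time Hypothesis, the exponent $2p$ cannot be lowered for any $p\ge1$, even for integer data of $O(\log n)$ bits. More generally, for box-constrained quadratic maximization of fixed rank $r\ge2$, one convex direction suffices to produce $\Theta(n^r)$ strict local maximizers and, under the same hypothesis, to force the running-time exponent $r$.

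**Keywords** Global optimization · Multiplicative programming · Quadratic programming · Local maxima · Lower bounds

## 1 Introduction

### 1.1 Problem Statement

The generalized concave multiplicative programming problem is

$$\text{(P)}\qquad v=\max_{x\in X}f(x),\qquad f(x)=g(x)+\sum_{i=1}^pf_i(x)g_i(x).$$

Here $X\subseteq\mathbb R^n$ is nonempty, compact and convex, the functions $g,f_i,g_i$ are concave, and the factors $f_i,g_i$ are positive on $X$. We allow every $p\ge1$.

Benson [1] solves (P) by maximizing an auxiliary function $G$ over a rectangle in $\mathbb R^p$. The first advantage that he lists for this approach is that it avoids searching $\mathbb R^n$ or the space $\mathbb R^{2p}$ of factor values. We ask whether halving the dimension in this way can reduce the worst-case number of local solutions, or the worst-case work of any algorithm.

Throughout, $X$ is the box $C_n=[0,1]^n$, so that no difficulty can be hidden in the constraints.

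### 1.2 Earlier Work

Over general polytopes, quadratic programming is NP-hard with one nonconvex direction [2], and so is the minimization of one product [3]. A recent result for the simplex is [4]. Quadratic functions with exponentially many local maxima have long been known [5].

Over a box, quadratic programs of fixed rank are polynomially solvable. Allemand, Fukuda, Liebling and Steiner [6] maximize a positive semidefinite form of rank $d\ge3$ by enumerating the $O(n^{d-1})$ vertices of a zonotope. Hladík, Černý and Rada [7] treat indefinite objectives. The exponents of these methods grow with the full rank. In contrast, the exponent in the approximation scheme of Vavasis [8] counts only the nonconvex directions, as does the dimension of Benson's search.

The closest lower bound that we know is due to Dewasurendra and Jayawardhana [9], who prove that the problem of [6] is W[1]-hard in the rank. That result does not determine the exponent for any fixed rank. It also leaves open whether concave directions must contribute to the exponent.

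### 1.3 Problem Classification

We say that (P) has *affine data* if $g,f_i,g_i$ are all affine, and *quadratic data* if they are all polynomials of degree at most two. The sample problem in [1] has quadratic data.

The data have *rank at most $r$* if there are $c\in\mathbb R^n$ and an $r\times n$ matrix $M$ such that $g(x)-\langle c,x\rangle$ and all the factors depend only on $Mx$. Affine data have rank at most $2p$. They have rank at most $p$ when $f_i=g_i$ for every $i$.

We also consider

$$\text{(B)}\qquad \max_{x\in C_n}F(x),\qquad F(x)=\ell_0(x)+\sum_{j=1}^r\sigma_j\ell_j(x)^2,$$

where $\ell_0,\dots,\ell_r$ are affine. This problem has *type $(a,b)$* if $a$ of the numbers $\sigma_j$ are positive and the other $b=r-a$ are negative. For $a=0$ it is a convex program.

The *Strong Exponential Time Hypothesis* (SETH) [10] asserts that, for every $\eta>0$, there is a $k$ such that satisfiability of $k$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

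### 1.4 Purpose, Significance and Content

We show that, once a single convex direction is present, the rank determines both the number of local solutions and the running-time exponent.

First, for fixed $r$, problem (P) with quadratic data of rank at most $r$ has $O(n^r)$ strict local maximizers, regardless of $p$. Every type $(a,b)$ with $a\ge1$ attains this order. For affine data the order is $n^{2p}$, and the same holds for $G$. These results are unconditional.

Second, (B) can be solved in $O(n^r\log n)$ operations. Under SETH, the exponent $r$ is optimal for every fixed type with $a\ge1$ and $r\ge2$. For affine data, $p$ squares can therefore be handled with exponent $p$, whereas $p$ products require exponent $2p$. As a by-product, the exponent $d-1$ of [6] is optimal under SETH for every $d\ge3$.

Section 2 relates (P), (B) and $G$. Section 3 gives the upper bounds. Section 4 constructs instances with many global maximizers, and Sect. 5 perturbs them to prove the running-time bound. Section 6 gives a sample problem, and Sect. 7 concludes.

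## 2 Problem Reformulation

Let $q_i(x)=\sqrt{f_i(x)}\,g_i(x)$ and $H^0=\prod_{i=1}^p[0,\max_Xq_i]$. Benson's function is $G(u)=\max_{x\in X}\Phi(u,x)$ for $u\in H^0$, where

$$\Phi(u,x)=g(x)+\sum_{i=1}^p\Big[2u_i\sqrt{f_i(x)}-\frac{u_i^2}{g_i(x)}\Big]=f(x)-\sum_{i=1}^p\frac{(u_i-q_i(x))^2}{g_i(x)}.\tag{1}$$

The first expression shows that $\Phi(u,\cdot)$ is concave on $X$.

**Lemma 2.1** *If $f$ has finitely many global maximizers, then $q$ maps them bijectively onto the global maximizers of $G$.*

*Proof* By (1), $G\le v$, and $G(u)=v$ exactly when $u=q(x)$ for a global maximizer $x$ of $f$; this is the equivalence in [1, Theorem 2.1]. Suppose that two distinct global maximizers have the same image $u$. By concavity, $f\ge\Phi(u,\cdot)\ge v$ on the segment joining them. This contradicts finiteness. ∎

Signs of affine factors are immaterial. As in [1, 11], we may write

$$\ell\ell'=(\ell+\gamma)(\ell'+\gamma)-\gamma(\ell+\ell')-\gamma^2,\tag{2}$$

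with $\gamma$ large enough to make both new factors positive on $C_n$. Hence an instance of (B) of type $(a,b)$, $a\ge1$, is an instance of (P) with $p=a$ and quadratic data of rank at most $r$. Its negative squares are placed in $g$.

If the type is $(p,p)$ and every $\sigma_j$ is $\pm1$, we can instead pair the squares by $\ell^2-\ell'^2=(\ell+\ell')(\ell-\ell')$. This gives an instance of (P) with $p$ products and affine data. Conversely, the identity $4f_ig_i=(f_i+g_i)^2-(f_i-g_i)^2$ puts every instance with affine data in the form (B), with type $(p,p)$.

## 3 Upper Bounds and an Exact Algorithm

Assume that $1\le r\le n$ and that the data have rank at most $r$. By enlarging the row space of $M$, we may take $M$ to have rank exactly $r$. Denote its columns by $M_1,\dots,M_n$.

A *basis* is a set $J$ of $r$ indices whose columns are independent. Put $c_j^\tau=c_j+\tau^j$. For a basis $J$, let $y^J$ solve $\langle M_j,y\rangle=c_j^\tau$ for $j\in J$. For $k\notin J$, the reduced cost

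$$c_k^\tau-\langle M_k,y^J\rangle$$

is a polynomial in $\tau$ in which $\tau^k$ has coefficient one. It therefore has a fixed nonzero sign for all small $\tau>0$.

Let $C_J$ be the $r$-dimensional face of $C_n$ obtained by setting $x_k=1$ when this sign is positive and $x_k=0$ when it is negative. The next lemma is a form of the zonotope principle used in [6, 7].

**Lemma 3.1** *For each $x\in C_n$, there are a basis $J$ and a point $x'\in C_J$ with $Mx'=Mx$ and $\langle c,x'\rangle\ge\langle c,x\rangle$.*

*Proof* For small $\tau>0$, consider the linear program

$$\max\{\langle c^\tau,x'\rangle: Mx'=Mx,\ x'\in C_n\}.$$

Its dual minimizes $\langle Mx,y\rangle+\sum_k\max\{0,c_k^\tau-\langle M_k,y\rangle\}$. Since $M$ has rank $r$, the dual minimum is attained at some $y^J$. By complementary slackness, the primal solutions lie in $C_J$. Now let $\tau\to0$ and use the compactness of $\bigcup_JC_J$. ∎

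With quadratic data, $f$ may have degree four. Concavity of the factors nevertheless restricts its behavior on each face.

**Lemma 3.2** *Suppose that (P) has quadratic data. If two distinct local maximizers lie in the relative interior of the same face, then $f$ is constant on the line through them.*

*Proof* Let the points be $x$ and $x'$, and put $\varphi(t)=f(x+t(x'-x))$. The coefficient of $t^4$ is a sum of products of two nonpositive numbers, so it is nonnegative.

Both $0$ and $1$ are two-sided local maximizers of $\varphi$. If $\varphi$ is not constant, then $\varphi'$ changes from positive to negative at both points, and so it has a third root between them. Thus $\varphi'$ is a cubic that is negative on $(1,\infty)$. Its leading coefficient is then negative, a contradiction. ∎

**Theorem 3.1** *Suppose that (P) has $X=C_n$ and quadratic data of rank at most $r$, where $1\le r\le n$. Then each of $f$ and $G$ has at most*

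$$3^r\binom nr\le\Big(\frac{3en}{r}\Big)^r$$

*strict local maximizers.*

*Proof* The faces $C_J$ have altogether at most $3^r\binom nr$ nonempty subfaces.

Let $x$ be a strict local maximizer of $f$, and take $x'$ from Lemma 3.1. The function $f$ is affine and nondecreasing along the segment from $x$ to $x'$. Hence $x=x'$, and $x$ lies in some $C_J$. Lemma 3.2 gives the bound for $f$.

Now let $u$ be a strict local maximizer of $G$. By Lemma 3.1, some maximizer $x$ of $\Phi(u,\cdot)$ lies in a face $C_J$. We have $q(x)=u$, because otherwise (1) shows that moving $u$ toward $q(x)$ gives values of $G$ larger than $G(u)$. For feasible $z$ near $x$,

$$f(z)\le G(q(z))\le G(u)=f(x),$$

and equality throughout forces $q(z)=u$. In particular, $x$ is a local maximizer of $f$.

Suppose that a second strict local maximizer $u'$ yields a point $x'$ in the relative interior of the same face as $x$. By Lemma 3.2, $f$ is constant on $[x,x']$, so $q=u$ on an initial part of this segment. Each $q_i^2=f_ig_i^2$ is a polynomial. Hence $q=u$ on the whole segment, and $u'=u$. This proves the bound for $G$. ∎

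**Remark 3.1** The bound is attained when $r=n$. On $[-1,1]$, the function

$$(2+t-t^2/4)^2+(2-t-t^2/4)^2-t^2/8=8-t^2(1-t^2)/8$$

has positive concave factors and three global maximizers. Summing it over $t=2x_j-1$, $j=1,\dots,n$, gives $3^n$ global maximizers.

**Theorem 3.2** *For fixed $r$, problem (B) can be solved exactly with $O(n^r\log n)$ arithmetic operations and comparisons. In particular, for fixed $p$, problem (P) with affine data on $C_n$ can be solved with $O(n^{2p}\log n)$ such operations.*

*Proof* By Lemma 3.1, it suffices to maximize $F$ on every $C_J$. For each set $J'$ of $r-1$ indices with independent columns, perform the following steps.

*Step 1.* The points $y^J$ with $J\supset J'$ are distinct and lie on one line. Sort them along that line. Each comparison tests the sign, for small $\tau$, of a polynomial with $O(r)$ terms, and takes constant time.

*Step 2.* Visit these points in order, maintaining $\sum_{k\notin J}x_k(c_k,M_k)$ over the fixed coordinates of $C_J$. Along the line, the $k$th reduced cost can change sign only at $y^{J'\cup\{k\}}$. Initialization therefore takes $O(n)$ operations, and each update takes $O(1)$.

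*Step 3.* From the maintained sum, form the restriction of $F$ to $C_J$, a quadratic in $r$ variables. For each of the $3^r$ subfaces, test whether $F$ has a unique stationary point on its affine hull. Record the point if it is feasible. Vertices are always recorded.

Step 3 finds a maximizer over $C_J$. Indeed, choose a maximizer in a subface of least dimension. A second stationary point on its affine hull would give a line on which $F$ is constant, and this line would reach a smaller subface.

There are $O(n^{r-1})$ sets $J'$, and each costs $O(n\log n)$ operations. ∎

For integer data of $O(\log n)$ bits, all numbers in this algorithm have $O(\log n)$ bits.

## 4 Instances with Many Global Maximizers

The construction folds an interval repeatedly, in the spirit of deformed products [12] and of lower bounds in parametric optimization [13]. Using one square to select many points also underlies [2, 3]. Here each fold must have many branches, use only box constraints, and add only one concave square to the objective.

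Fix an integer $m\ge1$. For $z\in[0,1]^m$, define

$$s(z)=\sum_iz_i,\qquad t(z)=z_1-z_2+z_3-\cdots,$$

$$A(z)=\sum_{\substack{i<j\\ j-i\text{ odd}}}z_j(1-z_i),\qquad U(z)=\sum_jz_j(1-z_j)+2\sum_{i<j}z_j(1-z_i).$$

Both $A$ and $U$ are nonnegative on the box. Writing $\equiv$ for equality up to an affine function, we have

$$4A\equiv t^2-s^2,\qquad U\equiv-s^2.\tag{3}$$

Call $z$ a *staircase* if $z=(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. A staircase is determined by $s(z)\in[0,m]$, and it satisfies $t(z)=\operatorname{dist}(s(z),2\mathbb Z)$.

Every staircase has $A(z)=0$. Conversely, if $A(z)=0$, then $z_j>0$ implies $z_{j-1}=1$ for each $j\ge2$, so $z$ is a staircase. The zeros of $U$ are exactly the staircases with integer $s(z)$.

A *chain of length $h$* has variables $z^1,\dots,z^h\in[0,1]^m$. Put $s_j=s(z^j)$, $t_j=t(z^j)$ and $\rho=3/(4m^2)$. For $j<h$, put $w_j=4t_j-3s_{j+1}/m$. Define the nonnegative function

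$$E_h=\sum_{j=1}^{h-1}\rho^{j-1}\Big[16A(z^j)+12\Big(t_j-\frac{s_{j+1}}m\Big)^2\Big]+4\rho^{h-1}U(z^h).\tag{4}$$

**Lemma 4.1** *The function $E_h$ has the following properties.*

(i) $-E_h\equiv(2s_1)^2-\sum_{j=1}^{h-1}\rho^{j-1}w_j^2$.

(ii) *It has exactly $m^h+1$ zeros in $C_{hm}$.*

(iii) *There is a linear map $\Lambda:\mathbb R^{hm}\to\mathbb R^h$, whose components are linear combinations of $s_1,w_1,\dots,w_{h-1}$, such that every integer vector in $[0,(m-1)/2]^h$ is the image of a zero.*

*Proof* (i) Apply the identity

$$4t^2+12(t-\theta)^2=(4t-3\theta)^2+3\theta^2$$

with $t=t_j$ and $\theta=s_{j+1}/m$. By (3), the $j$th bracket in (4) equals $w_j^2+4\rho s_{j+1}^2-4s_j^2$ up to an affine function. The terms in $s_2^2,\dots,s_{h-1}^2$ telescope, and the last term of (4) cancels the one in $s_h^2$.

(ii) A point is a zero exactly when every $z^j$ is a staircase, $s_h$ is an integer, and

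$$s_{j+1}=m\operatorname{dist}(s_j,2\mathbb Z),\qquad j<h.\tag{5}$$

Thus $s_1\in[0,m]$ determines the point. Under (5), for every integer $i\ge0$, we have $s_{j+1}\in m^{-i}\mathbb Z$ if and only if $s_j\in m^{-i-1}\mathbb Z$. The zeros therefore correspond to the $m^h+1$ elements of $m^{1-h}\mathbb Z\cap[0,m]$.

(iii) Set $w_0=s_1/m$ and $w_h=0$, and let $\Lambda_j=(mw_{j-1}-w_j)/2$. Given an integer vector $\lambda$ in the stated range, take the staircases with

$$s_h=2\lambda_h,\qquad s_j=2\lambda_j+s_{j+1}/m\quad(j<h).$$

These numbers lie in $[0,m]$ and satisfy (5), so they define a zero. At this zero, $w_j=s_{j+1}/m$ for $0\le j<h$. Hence $\Lambda_j=\lambda_j$ for every $j$. ∎

Given a type $(a,b)$ with $a\ge1$, take $a$ chains in disjoint variables, with lengths $h_1+\dots+h_a=r$, and set

$$F_0=-E_{h_1}-\dots-E_{h_a}=\ell_0+\sum_{j=1}^r\sigma_j\ell_j^2.\tag{6}$$

By Lemma 4.1(i), this is an instance of (B) of type $(a,b)$ on $C_{rm}$. For type $(p,p)$ we always take all lengths equal to two. Every $\sigma_j$ is then $\pm1$, so $F_0$ is also an instance of (P) with affine data.

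**Theorem 4.1**

(i) *Let $a\ge1$, $b\ge0$ and $r=a+b\le n$. Some instance of (B) of type $(a,b)$ has a finite set of more than $\lfloor n/r\rfloor^r$ global maximizers.*

(ii) *Let $n\ge2p$. For some instance of (P) with affine data on $C_n$, each of $f$ and $G$ has exactly*

$$\big(\lfloor n/(2p)\rfloor^2+1\big)^p$$

*global maximizers.*

*Proof* Use (6) with $m=\lfloor n/r\rfloor$, where $r=2p$ in (ii). Add the term $-x_j$ for each unused variable. By Lemma 4.1(ii), there are exactly $\prod_i(m^{h_i}+1)$ global maximizers. Lemma 2.1 gives the statement about $G$. ∎

Global maximizers that are finite in number are strict local maximizers. By Theorems 3.1 and 4.1, the largest number of strict local maximizers for a given type with $a\ge1$ lies between $(n/(2r))^r$ and $(3en/r)^r$, for all $r\le n$. For type $(1,r-1)$, there is only one product, and $G$ is a function of a single variable.

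## 5 Computational Lower Bound

Many local maximizers do not by themselves make a problem hard. We now perturb (6), without adding a square, so that its optimal value decides a satisfiability problem.

**Theorem 5.1** *Assume SETH. Fix $a\ge1$ and $b\ge0$ with $r=a+b\ge2$. There is a constant $C$ with the following property. For no $\eta>0$ can an algorithm running in time $O(n^{r-\eta})$ estimate, to within $1$, the optimal value of every instance of (B) of type $(a,b)$ with integer coefficients of absolute value at most $n^C$.*

*For each fixed $p\ge1$, the same statement holds with $r=2p$ for problem (P) with affine data on $C_n$.*

The proof uses two lemmas. The first expresses a formula as a short sum of sinusoids in $r$ variables. The second represents a sinusoid by box variables. Passing from a Fourier expansion to a sum of simple ridge functions is an idea from approximation theory; see Barron [14].

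**Lemma 5.1** *Fix positive integers $r,k,B$. Given a $k$-CNF formula in $N$ variables, put $\beta=2^{B+2}$, $D=\lceil N/(rB)\rceil$ and $m_0=\beta^D$. In time $N^{O(1)}$ one can construct a function*

$$T(\lambda)=\sum_{\nu=1}^K\big[\alpha_\nu\cos2\pi\langle\omega_\nu,\lambda\rangle+\alpha'_\nu\sin2\pi\langle\omega_\nu,\lambda\rangle\big]$$

*with the following properties.*

(i) *The numbers $\alpha_\nu,\alpha'_\nu$ are rational, and $\omega_\nu\in m_0^{-1}\mathbb Z^r$. All of $K$, $|\alpha_\nu|$, $|\alpha'_\nu|$ and $\|\omega_\nu\|_1$ are at most $N^{O(1)}$.*

(ii) *If the formula is satisfiable, then $T(\lambda)\le1/4$ for some $\lambda\in\{0,\dots,m_0-1\}^r$.*

(iii) *If it is unsatisfiable, then $T(\lambda)\ge1$ for every $\lambda\in\mathbb R^r$.*

*Proof* We may assume that the formula has $Q\le N^{O(1)}$ distinct clauses, with $Q\ge1$. After adding unused variables, divide the variables into blocks of $B$ bits, indexed by $(j,i)$ with $1\le j\le r$ and $1\le i\le D$. An assignment to a block is a digit $d\in\{0,\dots,2^B-1\}$.

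Say that $\phi\in\mathbb R/\mathbb Z$ *represents* $d$ if $\phi-4d/\beta\in[-2/\beta,2/\beta)$ modulo one. Say that it represents $d$ *clearly* if its distance from $4d/\beta$ is at most $1/\beta$. Every $\lambda\in\mathbb R^r$ defines an assignment, in which block $(j,i)$ receives the digit represented by $\lambda_j/\beta^i$.

Conversely, given digits $d_{ji}$, put

$$\lambda_j=\sum_{i=1}^D4d_{ji}\beta^{i-1}\in\{0,\dots,m_0-1\}.\tag{7}$$

In $\lambda_j/\beta^i$, the digits above position $i$ contribute an integer, and those below it contribute less than $1/\beta$. Thus every $d_{ji}$ is represented clearly.

Consider one of the $2B$ literals on a block. Let $Z_0$ be the closure of the set of points representing a digit that falsifies it. Let $Z_1$ be the set of points clearly representing a digit that satisfies it. These are disjoint closed sets. Hence some continuous function with values in $[2^{-k-1},3/2]$ equals $3/2$ on $Z_0$ and $2^{-k-1}$ on $Z_1$.

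By the Weierstrass approximation theorem, there is a trigonometric polynomial $\chi$ with rational coefficients such that

$$0\le\chi\le2,\qquad \chi\ge1\ \text{on }Z_0,\qquad \chi\le2^{-k}\ \text{on }Z_1.$$

These $2B$ polynomials depend only on $B$ and $k$, so they can be fixed in advance.

For each clause, multiply the values $\chi(\lambda_j/\beta^i)$ belonging to its literals, and raise the product to the power $\kappa=\lceil\log_2(4Q)\rceil$. Let $T$ be the sum of these nonnegative terms.

A clause violated by the assignment that $\lambda$ defines contributes at least one. This proves (iii). At the point (7) of a satisfying assignment, each product is at most $2^{-k}2^{k-1}=1/2$. Hence $T\le Q2^{-\kappa}\le1/4$, which proves (ii).

Each clause term is a trigonometric polynomial of degree $O(\kappa)$ in at most $k$ of the arguments $\lambda_j/\beta^i$. Its expansion has $O(\kappa^k)$ terms, whose rational coefficients have $O(\kappa)$ bits. Since $\kappa=O(\log N)$, property (i) and the time bound follow. ∎

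**Lemma 5.2** *Let $L,S$ be positive integers, and let $\psi\in C^2(\mathbb R)$ satisfy $|\psi'|,|\psi''|\le L$. Put $I=SL^2$. For integers $|i|\le I$, let $\psi_i$ be within $1/(4L)$ of $\psi(i/L^2)$, and define*

$$P_i(s)=\psi_i-L^3(s-i/L^2)^2,\qquad W_\psi(s,\xi)=P_{-I}(s)+\sum_{i=-I+1}^{I}\xi_i\big(P_i(s)-P_{i-1}(s)\big).$$

*Then the maximum of $W_\psi(s,\cdot)$ over $[0,1]^{2I}$ is at most $\psi(s)+3/L$ for all real $s$, and at least $\psi(s)-3/L$ for $|s|\le S$. Moreover, $W_\psi=e+se'$ with $e,e'$ affine in $(s,\xi)$.*

*Proof* We have

$$P_{i+1}-2P_i+P_{i-1}=(\psi_{i+1}-2\psi_i+\psi_{i-1})-\frac2L\le\frac1{L^3}+\frac1L-\frac2L\le0.$$

For each $s$, the positive increments $P_i(s)-P_{i-1}(s)$ therefore form an initial segment. Hence $\max_\xi W_\psi(s,\xi)=\max_iP_i(s)$.

With $d=|s-i/L^2|$,

$$P_i(s)\le\psi(s)+\frac1{4L}+Ld-L^3d^2\le\psi(s)+\frac1{2L}.$$

If $|s|\le S$, some admissible $i$ has $d\le L^{-2}$, and then $P_i(s)\ge\psi(s)-9/(4L)$. The final assertion holds because each increment is affine in $s$. ∎

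*Proof of Theorem 5.1* Suppose that such an algorithm exists. We may assume that $\eta<1$. Choose $B$ so that

$$\zeta=(1+2/B)(1-\eta/r)<1.$$

Let $k$ be arbitrary, and apply Lemma 5.1 to a $k$-CNF formula in $N$ variables. Write $-T(\lambda)=\sum_\nu\psi^\nu(\langle\omega_\nu,\lambda\rangle)$, where each $\psi^\nu$ is a sinusoid of period one.

*Step 1: Representing the formula.* Choose an integer $L=N^{O(1)}$, with $L\ge48K$, that bounds every $\|\omega_\nu\|_1$ and the first two derivatives of every $\psi^\nu$. Apply Lemma 5.2 with $S=Lm_0$, taking the table values to be multiples of $1/(4L)$.

Take $F_0$ from (6) with $m=2m_0$. Let $\Lambda:\mathbb R^{rm}\to\mathbb R^r$ combine the maps of Lemma 4.1(iii) for its chains. Using separate variables $\xi^\nu$ for each sinusoid, define

$$W(x,\xi)=\sum_{\nu=1}^KW_{\psi^\nu}\big(\langle\omega_\nu,\Lambda x\rangle,\xi^\nu\big).$$

The total number of variables is $n=rm+2KL^3m_0=m_0N^{O(1)}$. Since $3K/L\le1/16$, Lemma 5.2 gives

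$$\max_\xi W(x,\xi)\le-T(\Lambda x)+\tfrac1{16}\quad\text{for all }x,\tag{8}$$

$$\max_\xi W(x,\xi)\ge-T(\Lambda x)-\tfrac1{16}\quad\text{if }\|\Lambda x\|_\infty\le m_0.\tag{9}$$

*Step 2: Absorbing $W$ into the existing squares.* Each $\langle\omega_\nu,\Lambda x\rangle$ is a linear combination of $\ell_1,\dots,\ell_r$. By the last assertion of Lemma 5.2,

$$W=e_0+\sum_{j=1}^r\ell_je_j$$

for some affine functions $e_j$ of $(x,\xi)$. For $\delta>0$, put

$$F=\ell_0+\delta e_0+\sum_{j=1}^r\sigma_j\Big(\ell_j+\frac{\delta e_j}{2\sigma_j}\Big)^2.$$

This is an instance of (B) with the same numbers $\sigma_j$ as $F_0$. Expanding the squares gives

$$F=F_0+\delta W+\delta^2R,\qquad R=\sum_{j=1}^r\frac{e_j^2}{4\sigma_j}.$$

The coefficients of $R$ are polynomially bounded in $n$. We may therefore take $1/\delta$ to be a polynomially bounded integer such that $\delta|R|\le1/16$ on $C_n$.

*Step 3: The gap.* If the formula is unsatisfiable, then $F_0\le0$, inequality (8) and Lemma 5.1(iii) give

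$$\max F\le\delta\big(-1+\tfrac1{16}+\tfrac1{16}\big)=-\tfrac78\delta.$$

If it is satisfiable, take $\lambda$ from Lemma 5.1(ii). By Lemma 4.1(iii), some $x$ has $F_0(x)=0$ and $\Lambda x=\lambda$. Inequality (9) then gives

$$\max F\ge\delta\big(-\tfrac14-\tfrac1{16}-\tfrac1{16}\big)=-\tfrac38\delta.$$

*Step 4: Size and running time.* The coefficients, a common denominator for them, and $1/\delta$ are all bounded by $m_0^{O(r)}N^{O(1)}$. Only the factor $N^{O(1)}$ depends on $k$ and $B$. This factor is $n^{o(1)}$, because $n\ge m_0\ge2^{N/r}$.

For large $N$, we can therefore rescale $F$ so that the gap exceeds $2$ and all coefficients are integers bounded by $n^C$, with $C$ depending only on $r$. For type $(p,p)$, we do this by scaling the squared forms by an integer and the affine part by its square. The numbers $\sigma_j$ then remain $\pm1$. Pairing the squares and using (2) gives an instance of (P) with affine integer data of polynomial magnitude.

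The instance is constructed in time $nN^{O(1)}$, and an estimate of its optimal value to within $1$ decides satisfiability. Since $r-\eta\ge1$ and $m_0\le\beta\,2^{(1+2/B)N/r}$, the total time is

$$n^{r-\eta}N^{O(1)}\le2^{\zeta N}N^{O(1)}.$$

The constant $\zeta<1$ does not depend on $k$. This contradicts SETH. ∎

**Corollary 5.1** *Assume SETH, and fix $d\ge3$. For no $\eta>0$ can $\max\{\|Vx\|_2^2:x\in\{0,1\}^n\}$ be computed in time $O(n^{d-1-\eta})$ for all integer $d\times n$ matrices $V$ with entries of $O(\log n)$ bits.*

*Proof* The instances of type $(d-1,0)$ constructed above can be written, up to an additive constant, as $\langle c,x\rangle+\|Mx\|_2^2$ with integer $c$ and $M$. Their maxima are attained at vertices.

Put $\Gamma=\|c\|_1+1$, add a binary variable $x_0$, and define $V(x_0,x)=(2\Gamma^2x_0+\langle c,x\rangle,\ 2\Gamma Mx)$. Then

$$\frac{\|V(x_0,x)\|_2^2}{4\Gamma^2}=x_0\big(\Gamma^2+\langle c,x\rangle\big)+\|Mx\|_2^2+\frac{\langle c,x\rangle^2}{4\Gamma^2}.$$

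The choice $x_0=1$ is optimal, and the last term lies in $[0,1/4]$. The new maximum thus determines the original one to within $1/4$, which decides the formula as before. ∎

## 6 Sample Problem

**Example 6.1** Take one chain of length two with $m=3$, and write its variables as $z,y\in[0,1]^3$. Let $Y=y_1+y_2+y_3$. Using (2) with $\gamma=6$, we obtain $-E_2=g+f_1g_1$, where

$$f_1=6z_1-2z_2+6z_3-Y+6,\qquad g_1=-2z_1+6z_2-2z_3+Y+6,$$

$$g=-24z_1-40z_2-40z_3-\tfrac13(y_1+3y_2+5y_3)-36.$$

Both factors are positive on $C_6$. The optimal value is zero. It is attained at exactly ten points, one for each value $0,\frac13,\frac23,\dots,3$ of $z_1+z_2+z_3$. For instance, at $z=(1,\frac13,0)$ and $y=(1,1,0)$ we have $f_1=\frac{28}3$, $g_1=8$ and $g=-\frac{224}3$.

Two independent copies give an instance with $p=2$ and $n=12$. Its function $G$ has exactly $100$ global maximizers in a planar rectangle.

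## 7 Concluding Remarks

For affine data over a box, Benson's reformulation halves the number of search variables, but the worst-case number of strict local maximizers remains $\Theta(n^{2p})$. Under SETH, no algorithm has a smaller worst-case exponent in $n$ than enumeration in $\mathbb R^{2p}$. This includes every refinement of the branching and bounding rules of [1].

The running-time bound is conditional, and it concerns a tolerance that is inverse polynomial in $n$ relative to the range of the objective. It is therefore compatible with the benefits of a $p$-dimensional search at a fixed relative tolerance. The counting bounds are unconditional, but they differ by a factor exponential in the rank. We have not determined the leading constant, even for one product.

## References

1. Benson, H.P.: Global maximization of a generalized concave multiplicative function. J. Optim. Theory Appl. **137**, 105–120 (2008)
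2. Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. **1**, 15–22 (1991)
3. Matsui, T.: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113–119 (1996)
4. Standard quadratic programming is NP-hard with one negative direction. Preprint, arXiv:2612.16731 (2026)
5. Kalantari, B.: Quadratic functions with exponential number of local maxima. Oper. Res. Lett. **5**, 47–49 (1986)
6. Allemand, K., Fukuda, K., Liebling, T.M., Steiner, E.: A polynomial case of unconstrained zero-one quadratic optimization. Math. Program. **91**, 49–52 (2001)
7. Hladík, M., Černý, M., Rada, M.: A new polynomially solvable class of quadratic optimization problems with box constraints. Optim. Lett. **15**, 2331–2341 (2021)
8. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)
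9. Dewasurendra, P., Jayawardhana, S.: Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. Preprint, arXiv:2608.16150 (2026)
10. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
11. Konno, H., Kuno, T., Yajima, Y.: Global minimization of a generalized convex multiplicative function. J. Glob. Optim. **4**, 47–62 (1994)
12. Amenta, N., Ziegler, G.M.: Deformed products and maximal shadows of polytopes. Contemp. Math. **223**, 57–90 (1999)
13. Eppstein, D.: Geometric lower bounds for parametric matroid optimization. Discrete Comput. Geom. **20**, 463–476 (1998)
14. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory **39**, 930–945 (1993)
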